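# Polar Coordinates and Visual Motion Estimation

Claude

*Autonomous unpublished manuscript*

Potters and Bialek found that the least-mean-square estimator of rigid visual motion is a correlator at low signal-to-noise ratio and a ratio of gradients when receptor noise is absent, with an adaptive crossover in between. We give a short, rigorous derivation for a finite array of receptors with additive Gaussian noise, viewing a scene of finite duration whose signal has finite moments. The correlator requires only symmetry assumptions on the scene and the trajectory. The gradient formula holds under the original hypotheses: a Brownian trajectory, invertible filters, no aliasing, and a contrast action with a quadratic kinetic term and any translation invariant potential. In polar coordinates this formula is a weighted average of the phase velocities of the Fourier modes. We prove that the estimator depends smoothly on the signal amplitude and, under these same hypotheses, converges to the gradient formula as the noise vanishes. For the original Gaussian model with white noise we also recover the adaptive time constants. No saddle point, effective Hamiltonian or term beyond second order is needed.

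## 1 Introduction

Turn your head in a sunlit garden and the whole scene sweeps across your eyes. The leaves are also trembling on their own, but you have no trouble telling how fast you turned. Return on a dark night and the same question must be answered from a sparse rain of photons. The best way to answer it is different in the two cases. The goal of this paper is to show that both answers, and the passage from one to the other, follow from two elementary examples of estimation.

### 1.1 Two ways to see motion

One classical motion detector multiplies the filtered signals of two receptors and subtracts the mirror image of this product [2]. Another divides the time derivative of the image by its spatial derivative [3]. Potters and Bialek [1] showed that these are two limits of one object, the conditional mean of the velocity given the receptor outputs.

### 1.2 Choosing the statement

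Their main result is developed in Sections 3.2–3.4 of [1] and summarized at the start of its Section 5. We prove it in four parts. Throughout, the array and the duration of the scene are finite, the noise is additive and Gaussian, and the signal has finite moments. The precise assumptions are in Section 3.1.

- For left-right symmetric trajectories and a zero-mean scene with homogeneous, left-right symmetric correlations, the leading term at low signal-to-noise ratio (SNR) is an antisymmetric correlator. Only the two-point function of the scene enters.
- For Brownian trajectories, invertible filters, no aliasing, and a contrast action with a quadratic kinetic term and a translation invariant potential, the noiseless estimator is a regularized ratio of gradients.
- The estimator is a smooth function of the signal amplitude. Under the assumptions of the previous item it tends to the ratio of gradients at high SNR.
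- If in addition the contrast modes are Gaussian with exponential correlations and the noise is white, the quadratic part of the estimator for a long scene is, at any SNR, a correlator whose time constants shorten as the SNR grows.

### 1.3 Relation to previous work

The derivation in [1] uses formal functional integrals. The crossover is studied there in a Gaussian model, by integrating out the contrast, expanding the resulting Hamiltonian to fourth order in the data, and matching two terms against the noiseless answer. The later accounts that we know of [4–7] summarize this calculation or test its consequences. Short Bayesian derivations of a regularized gradient formula exist in computer vision and psychophysics [8, 9]. They start by postulating Gaussian errors in the equation of brightness constancy, so they treat a different model.

We borrow several ideas. The expansion of Bayes' formula at low SNR, and the observation that the potential drops out of the noiseless problem, are both from [1]. Symmetry constraints on such expansions are developed in [10]. Measuring velocity from phase goes back at least to Fleet and Jepson [11], and the polar decomposition of planar Brownian motion is textbook material [12]. The arguments of Section 2 are of a standard kind; smoothness in the SNR is studied in [13, 14]. To our knowledge, the new step is to use the polar decomposition to reduce the noiseless problem exactly to a weighted average.

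## 2 Simple Examples of Estimation

### 2.1 One variable, several detectors

Suppose we observe $y_k=\theta+\eta_k$, where $\theta$ and the $\eta_k$ are independent centered Gaussians with variances $1/w_0$ and $1/w_k$. Put

$$
m=\frac1w\sum_k w_ky_k,\qquad w=w_0+\sum_k w_k. \tag{1}
$$

The error $\theta-m=(w_0\theta-\sum_k w_k\eta_k)/w$ has covariance $(1-1)/w=0$ with every $y_j$. Being jointly Gaussian with the data, it is independent of them. Hence $m$ is the conditional mean of $\theta$.

The same computation applies to increments. Let $\theta$ and the $\eta_k$ be independent centered Gaussian processes starting at zero, with independent increments of variances $dt/w_0$ and $dt/w_k(t)$, where the $w_k$ are given positive continuous functions. Set $dm=\sum_k w_k\,dy_k/w$. Then $d\theta-dm$ is uncorrelated with every $dy_j$, at equal and at unequal times, so $m$ is again the conditional mean of $\theta$.

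### 2.2 Any signal in white noise

Let $X$ be a random vector in a real separable Hilbert space, with all moments of $\|X\|$ finite. We want to estimate a square integrable variable $\xi$ from

$$
Y=\epsilon X+Z,
$$

where $Z$ is unit white noise independent of $(\xi,X)$. By the Cameron–Martin theorem, shifting white noise by a vector $x$ multiplies its law by $\exp[(x,Y)-\|x\|^2/2]$. The conditional mean is therefore

$$
\hat\xi_\epsilon=\frac{\langle\xi\,\ell\rangle}{\langle\ell\rangle},\qquad
\ell=\exp\Big[\epsilon(X,Y)-\tfrac12\epsilon^2\|X\|^2\Big]. \tag{2}
$$

Brackets denote an average over $(\xi,X)$ with the record $Y$ held fixed. Since $\langle\ell\rangle>0$, the phrase "almost every record" means the same thing for every $\epsilon$.

**Smoothness.** Fix $X$ with $\lambda=\|X\|>0$, and let $Y$ be pure noise. Then $g=(X,Y)/\lambda$ has the standard normal density $p$, and $\ell=p(g-\epsilon\lambda)/p(g)$. Each derivative of $p$ is bounded and has Gaussian tails, so for any $a>0$

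$$
\mathbb E_Y\sup_{|\epsilon|\le a}|\partial_\epsilon^j\ell|
=\lambda^j\int dg\sup_{|b|\le a\lambda}|p^{(j)}(g-b)|
\le \text{const}_j\,\lambda^j(1+a\lambda).
$$

Multiplied by $1+|\xi|$, the right side has finite mean. By Fubini's theorem and dominated convergence, for almost every record we may differentiate under the brackets in (2) as often as we like. Thus $\hat\xi_\epsilon$ is infinitely differentiable in $\epsilon$.

**Weak signals.** If $\langle\xi\rangle=0$ and $\langle\xi X\rangle=0$, the numerator of (2) starts at second order, while the denominator is $1+O(\epsilon)$. Hence

$$
\hat\xi_\epsilon=\frac{\epsilon^2}{2}\Big\langle\xi\big[(X,Y)^2-\|X\|^2\big]\Big\rangle+O(\epsilon^3). \tag{3}
$$

**Strong signals.** Let $\hat\xi_\infty=\mathbb E[\xi\mid X]$. The noise is independent of $(\xi,X)$, so $\hat\xi_\epsilon=\mathbb E[\hat\xi_\infty\mid Y]$. In other words, $\hat\xi_\epsilon$ is the best mean square approximation to $\hat\xi_\infty$ by a function of $Y$.

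Given $\delta>0$, choose a bounded continuous function $F$ of finitely many coordinates with $\|\hat\xi_\infty-F(X)\|_{L^2}<\delta$. Each coordinate of $Y/\epsilon$ tends to that of $X$, so

$$
\limsup_{\epsilon\to\infty}\|\hat\xi_\infty-\hat\xi_\epsilon\|_{L^2}
\le\lim_{\epsilon\to\infty}\|\hat\xi_\infty-F(Y/\epsilon)\|_{L^2}<\delta. \tag{4}
$$

Thus $\hat\xi_\epsilon\to\hat\xi_\infty$ in mean square.

## 3 Optimal Rigid Motion Estimation

### 3.1 The model

A contrast pattern $C(x,t)$ is shown during a finite time interval $I$, while the eye follows an independent angular trajectory $\theta(t)$. After blurring by the optical profile $M$, the image is

$$
U(x,t)=(M*C)(x-\theta(t),t).
$$

Receptor $n=1,\dots,N$ sees $U_n(t)=U(x_n,t)$ and reports

$$
Y_n=\epsilon\,BU_n+Z_n. \tag{5}
$$

The $Z_n$ are unit white noises, independent of each other and of $(C,\theta)$. The bounded linear operator $B$ acts on square integrable functions of time, and $\epsilon$ sets the signal amplitude.

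This form covers receptors with transfer function $T(\omega)$ and Gaussian voltage noise of spectrum $\mathcal N(\omega)$. After we whiten the noise, $B$ is the filter $T/\sqrt{\mathcal N}$, which is bounded whenever the equivalent contrast noise $\mathcal N/|T|^2$ has a floor, such as photon shot noise. If only part of the record is available, $B$ includes the restriction to that part.

We estimate a square integrable function $\xi$ of the trajectory. This may be $\dot\theta(t)$ when the velocity exists, or a smoothed velocity $\int h\,d\theta$. We assume that $\sum_n\int U_n^2\,dt$ has all moments. Then Section 2.2 applies with $X=(BU_1,\dots,BU_N)$.

The two limits use different assumptions, as they do in [1].

**(S) Symmetry.** The trajectories $\theta$ and $-\theta$ have the same law, and $\xi$ is odd in $\theta$. The field $M*C$ has mean zero, and its covariance $Q(x-x';s,s')$ is an even function of $x-x'$.

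**(G) Assumptions for the gradient formula.**

1. The trajectory is Brownian, starting at zero, with increments of variance $2D\,dt$. We take $\xi=\int_I h\,d\theta$ with $h$ bounded.

2. There is no aliasing, and the filters are invertible. The receptors sit at $x_n=n\phi_0$ on a circle of length $L=N\phi_0$, and
$$
C(x,t)=L^{-1/2}\sum_{|k|<\pi/\phi_0}c_k(t)e^{-ikx},\qquad c_{-k}=\bar c_k,\quad k\in\tfrac{2\pi}{L}\mathbb Z .
$$
Blurring multiplies $c_k$ by $M_k\neq0$, and $B$ is injective.

3. The contrast has action $\int dt\,[\frac12\sum_k\alpha_k|\dot c_k|^2+\Gamma(C)]$, with $\alpha_k=\alpha_{-k}>0$ and $\Gamma$ translation invariant. Precisely, define the *free law* by making the $c_k$, $k\ge0$, independent Brownian motions with standard Gaussian starting points. The mode $c_0$ is real, and for $k>0$ each real coordinate of $c_k$ has variance $dt/(2\alpha_k)$. We assume that $C$ has a density $\Phi(C)$ relative to the free law, and that $\Phi$ is unchanged when each frame $C(\cdot,t)$ is shifted by an amount depending continuously on $t$. The weight $\exp(-\int\Gamma\,dt)$, times any translation invariant factors for the two endpoints, has this property.

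### 3.2 Low signal-to-noise ratio

Assume (S). Then $\langle\xi\rangle=0$ by symmetry, and $\langle\xi X\rangle=0$ because the contrast has mean zero and is independent of $\theta$. So (3) applies. Its kernel is

$$
K_{nm}(s,s')=\langle\xi\,U_n(s)U_m(s')\rangle
=\Big\langle\xi\,Q\big(x_n-x_m-\theta(s)+\theta(s');s,s'\big)\Big\rangle. \tag{6}
$$

Replace $\theta$ by $-\theta$ and use the evenness of $Q$. This gives $K_{nm}(s,s')=-K_{mn}(s,s')$. In particular $K_{nn}=0$, which removes both the self-correlations and the term $\langle\xi\|X\|^2\rangle$ from (3). Writing $\tilde Y_n=B^*Y_n$ for the filtered record, we have proved:

**Result 1.** *Under (S), for almost every record, as $\epsilon\to0$,*

$$
\hat\xi_\epsilon=\frac{\epsilon^2}{2}\sum_{n<m}\iint ds\,ds'\,K_{nm}(s,s')
\Big[\tilde Y_n(s)\tilde Y_m(s')-\tilde Y_m(s)\tilde Y_n(s')\Big]+O(\epsilon^3). \tag{7}
$$

This is the antisymmetric correlator. In terms of the receptor voltages $V_n$, the filtered record is $T^*V_n/\mathcal N$. For a stationary scene with two-point function $S_C$, the Fourier form of (6) is

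$$
K_{nm}(s,s')=\int\frac{dk}{2\pi}\,|M(k)|^2S_C(k,s-s')\,e^{ik(x_n-x_m)}\big\langle\xi\,e^{-ik[\theta(s)-\theta(s')]}\big\rangle,
$$

which is the kernel of [1]. It does not involve $B$. Hence, with white noise and a record that stops at a given time, the leading term is the same correlator truncated at that time. This is the causal result of Section 3.5 of [1].

### 3.3 Noiseless receptors

Assume (G). The filters are invertible and there is no aliasing, so knowing $X$ is the same as knowing the shifted modes $c_ke^{ik\theta}$.

The density $\Phi$ has the same value on the shifted movie as on $C$, so it is a function of the data. Reweighting by a function of the data does not change conditional means. We may therefore compute with the free law.

Write $c_k=r_ke^{i\chi_k}$ for $k>0$. We use the skew-product description of planar Brownian motion [12, Ch. V, §2]:

> A planar Brownian motion $re^{i\chi}$ with variance $\sigma^2dt$ per coordinate, started away from the origin, never reaches it. Given its starting point and the whole path $r$, the angle $\chi$ has independent centered Gaussian increments of variance $\sigma^2dt/r^2$.

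The reason is short. The radial and tangential components of the motion are independent Brownian motions $\sigma\beta$ and $\sigma\gamma$. Itô's formula gives $dr=\sigma\,d\beta+\sigma^2dt/(2r)$ and $d\chi=\sigma\,d\gamma/r$. The first equation determines $r$ from $\beta$, so $\gamma$ is independent of $r$.

Motion of the eye changes no amplitude. We can therefore condition on all the $r_k$, on $c_0$, and on the initial phases, since all of these are observed. The remaining data are the phases $\psi_k=\chi_k+k\theta$, and

$$
\frac{d\psi_k}{k}=d\theta+\frac{d\chi_k}{k}.
$$

Each mode thus reads the velocity with its own independent Gaussian error. This is the example of Section 2.1, with

$$
w_0=\frac1{2D},\qquad w_k=2\alpha_kk^2r_k^2 .
$$

The conditional mean of $\theta$ is therefore the process $m$ given by

$$
dm=\frac{\sum_{k>0}w_k\,d\psi_k/k}{(2D)^{-1}+\sum_{k>0}w_k}. \tag{8}
$$

To return to real space, let $W$ be the image $U$ with its $k$th mode multiplied by $\sqrt{2\alpha_k}/|M_k|$. Then $|W_k|^2=2\alpha_kr_k^2$. Since $r_k$ and $\psi_k$ have zero covariation, $\operatorname{Im}(\bar W_k\,dW_k)=|W_k|^2d\psi_k$. Parseval's identity gives

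$$
\int dx\,(\partial_xW)^2=2\sum_{k>0}w_k,\qquad
\int dx\,\partial_xW\,dW=-2\sum_{k>0}w_k\,\frac{d\psi_k}{k}.
$$

Substituting in (8), we have proved:

**Result 2.** *Under (G), the noiseless estimator is $\hat\xi_\infty=\int_I h\,dm$, where*

$$
\dot m(t)=-\,\frac{\int dx\;\partial_xW\,\partial_tW}{D^{-1}+\int dx\,(\partial_xW)^2} \tag{9}
$$

*and $\partial_tW\,dt$ means the Itô differential $dW$.*

### 3.4 Crossover

No further calculation is needed to join the two limits. Section 2.2 and Result 2 give:

**Result 3.** *In the model of Section 3.1, $\hat\xi_\epsilon$ is infinitely differentiable in $\epsilon\in[0,\infty)$ for almost every record. Under (G), for every $\epsilon$,*

$$
\hat\xi_\epsilon=\mathbb E\Big[\int_I h\,dm\;\Big|\;Y\Big],
$$

*and $\hat\xi_\epsilon\to\int_I h\,dm$ in mean square as $\epsilon\to\infty$.*

When (S) and (G) both hold, a single smooth family thus runs from (7) to (9). At every noise level the optimal estimator is the best guess of what the gradient formula would report on the clean image. At low SNR that guess is a correlator.

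### 3.5 Specific model: Gaussian scenes and shot noise

Keep items 1 and 2 of (G). Let $B$ be the identity and $\epsilon^2=R$, so that $V=Y/\epsilon$ is the image plus white noise of spectrum $1/R$. Let the $c_k$, $k\ge0$, be independent stationary centered Gaussian processes, circularly symmetric for $k>0$, with covariance $S_ke^{-|s-s'|/\tau_k}$.

Item 3 of (G) then holds with $\alpha_k=\tau_k/(2S_k)$. Indeed, for $k>0$ Girsanov's formula gives a density that depends only on $\int r_k^2\,dt$ and the endpoint values of $r_k$, and $c_0$ is unaffected by shifts. So Results 1–3 all apply.

We now keep $R$ fixed and regard (2) as a function of a square integrable record $V$. Its Taylor series in $V$ is the Volterra series of the estimator. Put

$$
\rho=\frac{R}{\phi_0},\qquad u_k=M_kc_ke^{ik\theta},\qquad v_k=\frac{\phi_0}{\sqrt L}\sum_ne^{ikx_n}V_n .
$$

With $(u,v)=\sum_k\int\bar u_kv_k\,dt$, the weight in (2) is

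$$
\ell=e^{-\rho(u,u)/2}\,e^{\rho(u,v)} .
$$

The first factor involves neither $\theta$ nor the record, so we absorb it into the law of the contrast. This replaces the covariance operator $\mathcal C_k$ of $M_kc_k$ by $\mathcal C_k(1+\rho\,\mathcal C_k)^{-1}$. Denote averages in the new law by $\langle\cdot\rangle_\rho$. The contrast is still a centered Gaussian, independent of $\theta$, so

$$
\hat\xi=\tfrac12\rho^2\big\langle\xi\,(u,v)^2\big\rangle_\rho+O(\|V\|^4). \tag{10}
$$

This is the low SNR correlator again, for a scene with a modified covariance.

On the whole time axis, the modification adds $\rho$ to the reciprocal of the spectrum $2|M_k|^2S_k\tau_k/(1+\omega^2\tau_k^2)$. The new spectrum has the same shape, with variance and correlation time

$$
\tilde S_k=\frac{|M_k|^2S_k}{\kappa_k},\qquad
\tilde\tau_k=\frac{\tau_k}{\kappa_k},\qquad
\kappa_k=\sqrt{1+2\rho|M_k|^2S_k\tau_k}. \tag{11}
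$$

As $I$ grows to the whole axis, the operators $\mathcal C_k$ are uniformly bounded and converge strongly, and hence so do the modified operators. For $h$ and $V$ of compact support, dominated convergence then shows that the quadratic term of (10) tends to

$$
\frac{\rho^2}{2}\sum_k\iint ds\,ds'\,v_k(s)v_{-k}(s')\,\tilde S_ke^{-|s'-s|/\tilde\tau_k}\,
\big\langle\xi\,e^{ik[\theta(s')-\theta(s)]}\big\rangle .
$$

The regions $s<s'$ and $s>s'$ contribute equally, as we see by exchanging the times and reversing $k$. For $s<s'$ the remaining Gaussian average is $2iDk\,e^{-k^2D(s'-s)}\int_s^{s'}h\,dt$. We have proved:

**Result 4.** *In this Gaussian model, for any $R>0$ and compactly supported $h$ and $V$, the quadratic Volterra term of the estimator tends, as $I$ grows to the whole axis, to $\int h(t)\,\dot\theta^{[2]}(t)\,dt$, where*

$$
\dot\theta^{[2]}(t)=\frac{2DR^2}{\phi_0^2}\sum_k ik\,\tilde S_k
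\int_{-\infty}^t\!ds\int_t^\infty\!ds'\;v_k(s)\,v_{-k}(s')\,e^{-(k^2D+1/\tilde\tau_k)(s'-s)}. \tag{12}
$$

This is the renormalized correlator of [1]. By (11), $\tilde\tau_k$ falls from $\tau_k$ to zero as the SNR increases.

## 4 Comparison with the Original Derivation

### 4.1 What is no longer needed

In [1] the noiseless formula comes from a functional integral with a delta function constraint, followed by a saddle point equation. Here it is the weighted average (1).

The adaptive correlator came from a nonlocal effective Hamiltonian. Here it is the low SNR term, with a constant added to the reciprocal spectrum.

The high SNR limit was supported by formal limits in the Gaussian model, including the calculation of the quartic term. Here it is the inequality (4), which proves convergence of the full estimator and covers non-Gaussian scenes and colored noise as well.

### 4.2 Conventions and restrictions

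Three details differ from the arXiv text of [1]. The factor $\frac12$ in (7) appears in the perturbation series there but is omitted from the final kernel. The minus sign in (9) is the one appropriate to an image $C(x-\theta)$, and agrees with [7]. Of the two values given there for $\alpha$ in the Gaussian model, the correct one is $\tau/(2S)$. We have also made explicit the evenness of $Q$, which the antisymmetry of the correlator requires. Without it, (3) still gives the quadratic term.

The formulas of [1] are written formally on infinite domains, and we have given them a meaning on finite ones. The finite size and spatial cutoff in (G) are those imposed in Section 4.2.1 of [1]. Without a cutoff, the mean of the denominator of (9) in the Gaussian model contains $\sum_kk^2\tau_k$, which diverges for constant $\tau_k$.

Some restriction on the duration is likewise needed for Result 1 at this generality. If the scene is blank with probability one half and otherwise a stationary Gaussian movie, an infinite record reveals which case occurred at every $\epsilon>0$. The optimal estimate on a blank record is then zero, although the correlator is not.

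Smoothness in Result 3 is a statement about finite systems. We make no claim about phase transitions as $N\to\infty$, and we do not treat the noise calculations in Section 4 of [1].

### 4.3 Summary

Under the symmetry assumptions (S), two derivatives of Bayes' formula give the correlator. Under (G), the Fourier phases of a clean image are independent Gaussian readings of the motion, and their weighted average is the ratio of gradients. The fact that a conditional mean is a best approximation then shows that the noisy estimator converges to this ratio.
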